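# Learning Stationary Correlated Equilibria in Constrained Stochastic Games at the Optimal Almost-Sure Rate

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study how fast uncoupled agents can learn a stationary correlated equilibrium of a constrained general-sum stochastic game with unknown dynamics. Hakami and Dehghan stated that the empirical frequency of play can be driven almost surely to a neighborhood of the set of such equilibria, and gave no rate. We present a rule under which, in every irreducible game that has an equilibrium, the empirical frequency converges almost surely to one exact equilibrium. Its distance after $n$ stages is $O((\log\log n/n)^{1/3})$. No Slater condition, genericity or bound on the multipliers is required. The rate is optimal, including the iterated logarithm, even for centralized learning in unconstrained games with three agents and three states. Outside a closed null set of games, the same rule attains $(\log\log n/n)^{1/2}$, which is again optimal. A welfare-maximizing equilibrium can also be learned at the cube-root rate, and for this goal that rate is optimal on an open set of games.

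## I. INTRODUCTION

### A. Research Background

In a constrained stochastic game [2], [3], several agents steer a common Markov state. Each maximizes a discounted utility subject to bounds on discounted costs. A stationary correlated equilibrium (CE) [4] assigns to each state a distribution of recommended joint actions, such that the constraints hold and no agent gains by a feasible form of disobedience. The learning problem is to bring actual play to such an equilibrium when the transitions are unknown and each agent receives only its own payoffs.

Hakami and Dehghan [1] proposed constrained no-regret $Q$-learning (CNR$Q$) for this problem. Their main result, Theorem II together with the dual step that follows it, asserts almost-sure convergence of the empirical frequency of play, the $Q$-values and the Lagrange multipliers. The limit is a set, and a fixed exploration probability confines the claim to a neighborhood of it. There is no rate. A saddle point is presupposed, and the existence theorem cited for constrained games [3] needs a strong Slater condition.

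For repeated games, rates are classical. No-regret procedures [5], [6] reduce the regrets at rate $n^{-1/2}$, up to logarithms. The CE form a polytope, so Hoffman's bound [7] gives the same rate for the distance to equilibrium. Stationary CE of stochastic games need not form a convex set. Without a Slater condition, they need not even depend upper semicontinuously on the game.

Later research showed that computing stationary coarse CE is PPAD-hard [8], even with a single controller [9]. Positive results concern nonstationary policies or regret criteria [8], [10], [11], or special classes such as symmetric games [12] and games with independent chains [13]. Constrained CE have been studied through a primal-dual method for Markov games [14], and their existence and complexity have been studied in one-shot games [15], [16]. We know of no earlier rate for the distance to exact stationary CE that holds in general games, and of no matching lower bound.

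### B. Contributions and Outline

For $q\in\{2,3\}$, put
$$\varphi_q(n)=\left(\frac{\log\log n}{n}\right)^{1/q}.$$
With the observations available to the agents in [1], we obtain the following results.

- One uncoupled rule converges almost surely to an exact equilibrium, together with its multipliers and $Q$-values, in every communicating game that has one. In irreducible games, the empirical frequency of play converges at rate $\varphi_3$ at every state (Theorem I).
- Outside a closed null set of games, the same rule has rate $\varphi_2$ (Theorem I).
- No rule improves on either rate by more than a constant factor (Theorem II). In particular, the $n^{-1/2}$ rate of repeated games does not extend to all stochastic games.
- The rate $\varphi_3$ is attainable for any semialgebraic selection criterion. For the utilitarian criterion, which serves as the centralized benchmark in [1], it is optimal on an open set of games.

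These gains have a price. Our rule estimates a model. It also spends $O(\log^2 n)$ of the first $n$ stages publishing payoff estimates through actions, so it does not keep payoffs private as CNR$Q$ does. We make no claim of computational efficiency. The constants in the rates depend on the game, and III.A shows that they must.

Several ingredients are borrowed. Communication through actions appears in [17], and the semialgebraic study of equilibrium correspondences in [18]. Deciding, with finitely many errors, whether a mean lies in a given set goes back to Cover [19] and to Dembo and Peres [20]. Lemma VI uses optimism in the spirit of [21]. The exponent $1/3$ is familiar from partial monitoring [22], and a related conflict between exploration and convergence is analyzed in [23]. Iterated-logarithm lower bounds for sequential inference are due to Farrell [24]; see also [25].

Section II defines the game and three examples. Section III presents the rule, and Section IV proves its convergence. Section V derives the lower bounds from the examples. Section VI concludes.

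## II. CONSTRAINED GENERAL-SUM STOCHASTIC GAME

The game consists of the following elements.

- **Agents and actions.** There are finitely many agents. Agent $k$ has a finite action set $A_k$ with at least two elements, and $\boldsymbol A=\prod_kA_k$.
- **States.** The state set $\mathcal S$ is finite, the transition law is $P(\cdot|s,\boldsymbol a)$, and the discount factor is $\rho\in(0,1)$. We call $(s,\boldsymbol a)$ a *pair*.
- **Utilities and costs.** Agent $k$ has mean utility $u_k(s,\boldsymbol a)\in[0,1]$ and mean cost vector $c_k(s,\boldsymbol a)\in[-1,1]^{J_k}$, where $J_k\ge0$. The cost bounds have already been subtracted from $c_k$.
- **Feedback.** A play of $(s,\boldsymbol a)$ produces the next state and the realized utilities and costs, which lie in the ranges above. The law of this outcome, given the past, depends only on $(s,\boldsymbol a)$.
- **Information.** Each agent sees the states, the joint actions, and its own realized utility and costs. It knows $\rho$, the sizes of the game, and the set $\mathcal N$ introduced below. There is no communication channel and no common randomness.
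- **Policies.** A stationary joint policy is $\pi\in\Pi=\Delta(\boldsymbol A)^{\mathcal S}$. We write $\|\pi-\pi'\|=\max_s\|\pi_s-\pi'_s\|_1$. The *support* of $\pi$ is the set of pairs with $\pi_s(\boldsymbol a)>0$.

The unknown parameter $\theta$ lists, for each pair, all mean utilities, all mean costs and the transition law. It ranges over a polytope $\Theta$. The distance $\|\theta-\theta'\|$ is the largest difference between corresponding means or, in $\ell_1$, between corresponding transition laws. For a set $B$ of pairs, $\theta_B$ denotes the entries at those pairs.

We use two conditions on the dynamics, the second stronger than the first.

**(A1)** The game is *communicating*: uniformly random play makes the state process irreducible.

**(A2)** The game is *irreducible*: every deterministic stationary joint policy makes the state process irreducible.

Let $n_s$ be the number of visits to $s$ in the first $n$ stages. Let $\bar\pi^n_s$ be the empirical distribution of the joint actions played at those visits, taken to be uniform if $n_s=0$. This is the iterate of [1] with step size $1/n_s$.

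### A. Individual Agent's Control Problem

For a function $f$ of pairs, define $V^\pi_f$ and $Q^\pi_f$ by
$$V_f^\pi(s)=\sum_{\boldsymbol a}\pi_s(\boldsymbol a)Q_f^\pi(s,\boldsymbol a),\qquad Q_f^\pi(s,\boldsymbol a)=(1-\rho)f(s,\boldsymbol a)+\rho\sum_{s'}P(s'|s,\boldsymbol a)V_f^\pi(s').\tag{1}$$
For an initial distribution $\nu$, put $f(\nu,\pi)=\sum_s\nu(s)V_f^\pi(s)$.

Suppose that recommendations are drawn from $\pi$ and that everyone except $k$ obeys. Agent $k$ may choose its action from the history and its own recommendation. It maximizes its discounted utility from $\nu$, subject to nonpositive discounted costs from $\nu$. We call $\pi$ a *constrained CE from $\nu$* if obedience solves this problem for every agent.

### B. System-Wide Objective: Stationary Correlated Equilibria

Given multipliers $\lambda_k\in\mathbb R_+^{J_k}$, let $\ell_k=u_k-\lambda_k\cdot c_k$. The regrets are
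$$R_{k,s}(i,j)=\sum_{\boldsymbol a:\,a_k=i}\pi_s(\boldsymbol a)\Big[Q^\pi_{\ell_k}\big(s,(j,\boldsymbol a_{-k})\big)-Q^\pi_{\ell_k}(s,\boldsymbol a)\Big].\tag{2}$$
Fix a nonempty finite set $\mathcal N$ of initial distributions.

**Definition 1.** *A point $z=(\pi,\lambda)$ with $\lambda\ge0$ is an* equilibrium *if, for all $k,s,i,j$ and all $\nu\in\mathcal N$,*
$$R_{k,s}(i,j)\le0,\qquad c_k(\nu,\pi)\le0,\qquad\lambda_k\cdot c_k(\nu,\pi)=0.\tag{3}$$

When $\mathcal N$ consists of all point masses, (3) expresses the equilibrium and saddle-point conditions of [1]. The choice $\mathcal N=\{\nu\}$ is the formulation of [3]. In that case, requiring multipliers loses nothing.

**Lemma I.** *The policy of an equilibrium is a constrained CE from every $\nu\in\mathcal N$. If $\mathcal N=\{\nu\}$ and (A2) holds, every constrained CE from $\nu$ is the policy of an equilibrium.*

***Proof.*** Against $\pi$, agent $k$ faces a finite Markov decision process. Its states are the combinations of a state $s$ and a recommendation that has positive probability at $s$. The attainable discounted state-action frequencies form a polytope, on which utility and costs are linear [26].

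By linear programming duality, obedience solves the constrained problem exactly when it is feasible and maximizes the value of $\ell_k$ from $\nu$ for some $\lambda_k\ge0$ with $\lambda_k\cdot c_k(\nu,\pi)=0$. By the policy improvement theorem, nonpositive regrets imply this maximality. The converse holds when obedience visits every state of the decision process with positive probability, which (A2) guarantees. ∎

The strong Slater condition yields a stationary constrained Nash equilibrium [3]. For $\mathcal N=\{\nu\}$ and under (A2), it therefore yields an equilibrium in our sense. We shall assume only that an equilibrium exists.

A *target* is a semialgebraic set of triples $(\theta,\pi,\lambda)$ whose section $E(\theta)$ consists of equilibria of the game $\theta$. The solutions of (1) are rational functions of the data, so the set of all equilibria is a target, denoted $E^{\rm all}$. By the Tarski–Seidenberg theorem, so is the set $E^{\rm util}$ of equilibria that maximize $\sum_k\sum_{\nu\in\mathcal N}u_k(\nu,\pi)$ among all equilibria.

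### C. Illustrative Examples

Each example has one unknown parameter $t\in I=[1/3,2/3]$ and satisfies (A2).

#### 1) A Budget with an Unknown Cost

There is one state, and one agent with actions $0,1$ and utility $u(a)=a$. Action $0$ costs $-1/4$. The cost of action $1$ is a Bernoulli variable with mean $t$. The unique equilibrium plays action $1$ with probability $1/(1+4t)$.

#### 2) An Equilibrium Determined by Unused Actions

Agents and states are both indexed by $0,1,2$. Each agent has actions $0,1$, and there are no constraints. Let $I_k$ indicate that the state is $k$ and $a_k=1$. A stage with $I_1=1$ or $I_2=1$ is called a *probe*.

With probability $1/2$, the next state is uniformly random. Otherwise:

- State $0$ leads to state $1$ if $a_0=1$, and to state $2$ if $a_0=0$.
- State $1$ or $2$ stays unchanged, except that a probe leads to state $0$ with probability $t$.

With $\beta=\rho/2$, the utilities are
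$$u_0=-I_1-I_2,\qquad u_1=I_0-\tfrac\beta4(I_1+I_2)-I_2,\qquad u_2=-I_0+\tfrac\beta4(I_1+I_2)-I_1.\tag{4}$$
In addition, agent $k$ loses $a_k$ in every state other than $k$. The map $u\mapsto(u+3)/4$ brings the utilities into $[0,1]$ and changes no incentive.

Lemma VIII shows that the equilibrium is unique, depends on $t$, and never probes. Only probes, however, carry information about $t$.

#### 3) The Best Equilibrium of Chicken

There is one state and there are no constraints. Each of two agents yields ($y$) or dares ($d$). The utilities at $yy,yd,dy,dd$ are
$$\tfrac17(6,6),\qquad\tfrac17(2,7),\qquad\tfrac17(7,2),\qquad\tfrac17(X,\tfrac12),$$
where $X$ is Bernoulli with mean $t$. We also allow any sufficiently small perturbation of the seven deterministic entries.

## III. LEARNING STATIONARY CORRELATED EQUILIBRIA

### A. Existing Procedures

Correlated $Q$-learning [27] repeatedly solves the stage games defined by the current $Q$-values. Value iterations of this kind can cycle [28]. CNR$Q$ replaces the solver by regret updates on a faster timescale. The proof of Lemma VI in [1] uses contraction of the Bellman operator for a fixed policy, although the policy in the limiting dynamics moves with the $Q$-values. We use no result of [1] and make no claim about the convergence of CNR$Q$.

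Another approach is to estimate the game and play an equilibrium of the estimate. This can fail for a single agent. Take one state, $u(a)=a$ for $a\in\{0,1\}$, $c(0)=0$, and a noisy cost $c(1)$ with mean $m$. The equilibrium action is $0$ if $m>0$, and $1$ if $m\le0$. At $m=0$ the estimate changes sign infinitely often, so the selected policy never settles. Small positive values of $m$ cannot be distinguished from zero in bounded time, so the example also excludes any rate that is uniform over games.

### B. Proposed Algorithm

We first identify a piece of the parameter space on which some equilibrium varies smoothly. We then estimate the game within that piece. Fix a target $E$.

#### 1) Strata

**Lemma II.** *There are a map $F$ on $\Theta$, with values of the form $(\pi,\lambda)$, and a finite partition of $\Theta$ into semialgebraic $C^1$ submanifolds, called strata, with the following properties.*

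*(a) $F(\theta)\in E(\theta)$ whenever $E(\theta)\ne\emptyset$.*

*(b) On each stratum, $F$ is locally Lipschitz, the support of its policy is constant, and $E(\theta)$ is either always empty or never empty.*

*(c) If a stratum $C$ meets the closure of a different stratum $C'$, then $C$ lies in that closure and $\dim C<\dim C'$.*

***Proof.*** We use three standard facts.

- A semialgebraic correspondence has a semialgebraic selection on its domain [29, Ch. 6].
- The domain of a semialgebraic map splits into finitely many semialgebraic cells, on each of which the map is the restriction of a $C^1$ map [29, Ch. 7].
- Any finite semialgebraic partition can be refined into a finite partition by smooth semialgebraic submanifolds satisfying (c) [30, Sec. 9.1].

Take a selection of $E$, and extend it by the uniform policy with zero multipliers where $E$ is empty. Split $\Theta$ into cells as in the second fact. Split these further according to the support of the selected policy and the emptiness of $E$. Then apply the third fact. ∎

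#### 2) Charts

Less exploration is needed when an equilibrium can be computed from the pairs that it plays.

**Definition 2.** *A* chart *$(U,B,G)$ consists of a relatively open set $U\subset\Theta$, a set $B$ of pairs, and a map $G$ on $U$. For every $\theta\in U$, we require that $G(\theta)\in E(\theta)$ and that its policy has support $B$. We also require a constant $L$ such that*
$$\|G(\theta)-G(\theta')\|\le L\|\theta_B-\theta'_B\|\qquad(\theta,\theta'\in U).\tag{5}$$
*A game is* regular *if it belongs to the set $U$ of some chart.*

Since $\Theta$ has a countable base, we can fix a countable list of charts $(U_i,B_i,G_i)$ that covers the regular games. The strata, the charts and all tie-breaking conventions are part of the rule. They do not depend on the unknown game.

#### 3) Stratified Equilibrium Learning

A *sweep* is a stretch of independent uniform play that lasts until every pair has been played at least once within it. Put
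$$N_r^-=\lceil2^{r/2}\rceil,\qquad N_r^+=\big\lceil(4^r\log(r+2))^{1/3}\big\rceil .$$
Table I gives the rule, which we call stratified equilibrium learning (SEL).

**TABLE I. STRATIFIED EQUILIBRIUM LEARNING**

Set the credit vector $b_s\in\mathbb R^{\boldsymbol A}$ to zero for every $s$. In epoch $r=1,2,\dots$, perform the following steps.

1. **Explore.** Make $N_r^-$ sweeps if epoch $r-1$ used a chart and every pair in its set $B$ has already been played at least $N_r^+$ times. Otherwise, make $N_r^+$ sweeps.
2. **Publish.** Each agent takes its empirical mean utilities and costs from all plays so far, and rounds them toward zero to multiples of $2^{-r}$. It transmits them in binary with its first two actions, in a block of $O(r)$ stages whose length is fixed in advance. With the empirical transition laws, this gives a common estimate $\hat\theta^r\in\Theta$.
3. **Select.** Let $W_r=\{\theta'\in\Theta:\|\theta'-\hat\theta^r\|\le2^{-r/8}\}$.
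   - If $W_r\subset U_i$ for some $i\le r$, use the first such chart and set $z^r=G_i(\hat\theta^r)$.
   - Otherwise, take a stratum $C$ of least dimension that meets $W_r$. Choose $\theta^r\in C$ with $\|\theta^r-\hat\theta^r\|\le\operatorname{dist}(\hat\theta^r,C)+2^{-r}$, and set $z^r=F(\theta^r)$.

   Write $z^r=(\pi^r,\lambda^r)$. Agent $k$ computes its Lagrangian table $\hat Q_k^r$ from (1), using $\hat\theta^r$ and $z^r$.
4. **Play.** For $2^r$ stages, at the current state $s$, add $\pi^r_s$ to $b_s$. Play the first joint action with the largest credit, and subtract $1$ from that credit.

Every agent can compute the phase lengths, the selections and the credits from the public history. Its behavior therefore depends only on that history, its own feedback and its private randomization.

## IV. CONVERGENCE ANALYSIS

Throughout this section, (A1) holds and all agents follow SEL. The constants in $O(\cdot)$ may depend on the game and on the sample path.

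### A. Controlling the Samples and the Frequency of Play

**Lemma III.** *Almost surely:*

*(a) the first $M$ sweeps take $O(M)$ stages in total;*

*(b) at each pair, the empirical estimate based on the first $N$ plays has error $O(\varphi_2(N))$;*

*(c) if (A2) holds, then $\liminf_n n_s/n>0$ for every $s$.*

***Proof.*** Under uniform play, the pairs form a finite irreducible Markov chain. The length of a sweep therefore has a uniformly bounded conditional second moment given the past. The martingale strong law gives (a).

It follows that every epoch ends and every pair is played infinitely often. The successive outcomes at a fixed pair are independent, identically distributed and bounded. The law of the iterated logarithm gives (b).

For (c), fix $s$. Let $S_0=\{s\}$, and obtain $S_{i+1}$ by adding to $S_i$ every state from which each joint action reaches $S_i$ with positive probability. If this process stopped short of $\mathcal S$, some deterministic stationary policy would keep the remaining states closed, contrary to (A2). Hence, after any history and under any behavior, $s$ is reached within $|\mathcal S|$ stages with probability bounded away from zero. The times between visits have bounded conditional second moments, and the strong law applies again. ∎

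Let $X_r$ be the number of stages spent in steps 1 and 2 during epochs $1,\dots,r$. By Lemma III(a),
$$X_r=O(N_r^+)=O\big(2^r\varphi_3(2^r)\big).\tag{6}$$
Consequently, a stage $n$ in a late epoch $r$ satisfies $2^{r-1}\le n=O(2^r)$.

**Lemma IV.** *If stage $n$ belongs to epoch $r$, then for every policy $\pi^*$ and every state $s$,*
$$n_s\|\bar\pi^n_s-\pi^*_s\|_1\le2X_r+\sum_{j\le r}2^j\|\pi^j-\pi^*\|+2|\boldsymbol A|.\tag{7}$$

***Proof.*** Just before a subtraction in step 4, the entries of $b_s$ sum to one, so the largest is positive. Thus all entries stay above $-1$. After the subtraction they sum to zero, which gives $\|b_s\|_1\le2|\boldsymbol A|$.

The vector $b_s$ is the sum, over the visits to $s$ in step 4, of the selected distribution minus the unit vector of the joint action played. Replacing the selected distributions by $\pi_s^*$ costs at most the middle term of (7). Every other visit contributes at most $2$. ∎

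### B. Identifying the Stratum or Chart

**Lemma V.** *Almost surely, the following holds for all large $r$. If $\theta$ is regular, step 3 uses the first chart whose set $U_i$ contains $\theta$. If $\theta$ is not regular, step 3 uses the stratum that contains $\theta$.*

***Proof.*** Every pair has been played at least $2^{r/2}$ times when $\hat\theta^r$ is formed. By Lemma III(b),
$$\|\hat\theta^r-\theta\|=O\big(2^{-r/4}\sqrt{\log r}\big)=o(2^{-r/8}).\tag{8}$$
So $W_r$ eventually contains $\theta$, and its diameter tends to zero.

A set $U_i$ that misses $\theta$ cannot contain such a $W_r$. A set $U_i$ that contains $\theta$ contains $W_r$ for all large $r$. This proves the first claim. It also shows that, for a nonregular game, no chart is used in late epochs.

There are finitely many strata. Eventually $W_r$ meets only those whose closure contains $\theta$, and it meets the stratum of $\theta$ itself. By Lemma II(c), all the others have larger dimension. ∎

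If $E(\theta)$ is empty, Lemmas II(b) and V show that the agents detect this with only finitely many errors.

**Lemma VI.** *For the target $E^{\rm all}$, there is a closed null set $\Theta_0\subset\Theta$ such that every game outside $\Theta_0$ that has an equilibrium is regular.*

***Proof.*** Let $\Theta_0$ be the union of the strata of dimension less than $\dim\Theta$. It is null in the affine hull of $\Theta$, and it is closed by Lemma II(c).

Suppose that $\theta^\circ\notin\Theta_0$ has an equilibrium. Its stratum $C$ is open in the affine hull. Let $B$ be the support of the policy of $F$ on $C$. Obtain $\theta^+$ from $\theta^\circ$ by adding $\eta>0$ to every utility at every pair outside $B$, with $\eta$ so small that $\theta^+\in C$. On a ball around $\theta^+$ inside $C$, the map $F$ is Lipschitz and its multipliers satisfy $\|\lambda_k\|_1\le\Lambda$ for some $\Lambda$.

Choose $d>0$ smaller than both the radius of this ball and $(1-\rho)\eta/(1+\Lambda)$. Put $U=\{\theta\in\Theta:\|\theta-\theta^\circ\|<d\}$. For $\theta\in U$, let $T(\theta)$ agree with $\theta$ on $B$ and with $\theta^+$ elsewhere. Define $G(\theta)=F(T(\theta))$. Then (5) holds, and the policy of $G(\theta)$ has support $B$.

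It remains to show that $(\pi,\lambda)=G(\theta)$, which is an equilibrium of $T(\theta)$, is also an equilibrium of $\theta$. Since $\pi$ uses only pairs in $B$, its value functions are the same in both games. So are its $Q$-values on $B$. In particular, the last two conditions of (3) hold in $\theta$.

At a pair outside $B$, (1) and $\|V^\pi_{\ell_k}\|_\infty\le1+\Lambda$ show that the Lagrangian $Q$-value in $T(\theta)$ exceeds that in $\theta$ by at least
$$(1-\rho)\big[\eta-(1+\Lambda)d\big]-\rho(1+\Lambda)d=(1-\rho)\eta-(1+\Lambda)d>0 .$$
In (2), every subtracted $Q$-value with positive weight belongs to a pair in $B$. Each regret in $\theta$ is therefore at most the corresponding regret in $T(\theta)$, which is nonpositive. ∎

### C. Convergence of the Iterates

Let $r(n)$ be the index of the last selection made by stage $n$.

**Theorem I.** *Fix a target $E$. Assume (A1) and $E(\theta)\neq\emptyset$. There is a point $z^*=(\pi^*,\lambda^*)\in E(\theta)$, determined by $\theta$, such that the following hold almost surely under SEL.*

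*(a) The tables $\hat Q_k^{r}$ converge to the Lagrangian $Q$-values of $z^*$, and*
$$\|z^{r(n)}-z^*\|+\max_s\frac{n_s}{n}\|\bar\pi^n_s-\pi^*_s\|_1=O(\varphi_3(n)).$$

*(b) Under (A2), $\|\bar\pi^n-\pi^*\|=O(\varphi_3(n))$.*

*(c) Under (A2), if $\theta$ is regular, both bounds hold with $\varphi_2$ in place of $\varphi_3$. For $E^{\rm all}$, this applies to every such game outside the closed null set $\Theta_0$.*

***Proof.*** We first show that
$$\|z^r-z^*\|=O\big(\varphi_2(N_r^+)\big)=O\big(\varphi_3(2^r)\big).\tag{9}$$

Suppose that $\theta$ is not regular, and put $z^*=F(\theta)$. By Lemma V, every late epoch makes $N_r^+$ sweeps and uses the stratum $C$ of $\theta$. Since $\theta\in C$,
$$\|\theta^r-\theta\|\le2\|\hat\theta^r-\theta\|+2^{-r}=O\big(\varphi_2(N_r^+)\big).$$
The map $F$ is locally Lipschitz on $C$, so (9) follows.

Suppose that $\theta$ is regular. Let $(U,B,G)$ be the first chart containing it, and put $z^*=G(\theta)$. All late epochs use this chart. Whichever branch of step 1 is taken, every pair in $B$ has then been played at least $N_r^+$ times when $\hat\theta^r$ is formed. Now (5) and Lemma III(b) give (9).

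Substitute (6) and (9) into (7). The terms $2^j\varphi_3(2^j)$ grow geometrically, so the right side of (7) is $O(2^r\varphi_3(2^r))$. Since $n$, $2^r$ and $2^{r(n)}$ are of the same order, we obtain the bound in (a). The solution of (1) is continuous in the game, the policy and the multipliers. Hence (8) and (9) give the convergence of $\hat Q_k^r$. Part (b) follows from (a) and Lemma III(c).

For (c), recall that $\pi^*$ is positive on $B$. By (b) and Lemma III(c), there is $\kappa>0$ such that every pair in $B$ has been played at least $\kappa2^r$ times before each late epoch $r$. This has two consequences.

First, $\kappa2^r\ge N_r^+$ for large $r$. Late epochs therefore make only $N_r^-$ sweeps, and $X_r=O(2^{r/2})$.

Second, (5) and Lemma III(b) give $\|z^r-z^*\|=O(\varphi_2(2^r))$.

The right side of (7) is now $O(2^r\varphi_2(2^r))$, which proves the improved bounds. The last assertion is Lemma VI. ∎

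## V. OPTIMALITY OF THE RATES

We return to the examples of II.C. The bounds in this section apply to every learning rule. This includes a centralized rule that observes all feedback and knows everything about the game except $t$.

**Lemma VII.** *Let the games $\Gamma_t$, $t\in I$, differ only in the bias $t$ of a coin that is tossed whenever a pair in a set $H$ is played. Let $t\mapsto\pi^t$ be continuous, and suppose that*
$$\|\pi^t-\pi^{t'}\|\ge b|t-t'|\qquad(t,t'\in I)$$
*for some $b\in(0,1]$. Put $q=3$ if every $\pi^t$ vanishes on $H$, and $q=2$ otherwise. Then, for every rule and almost every $t$, almost surely in $\Gamma_t$,*
$$\limsup_{n\to\infty}\frac{\|\bar\pi^n-\pi^t\|}{\varphi_q(n)}\ge\frac b{19}.$$

***Proof.*** Represent the play as a function of independent Bernoulli($t$) coins $\xi_1,\xi_2,\dots$, used in order, and of an independent variable $\omega$ whose law does not involve $t$. Write $\mathbb P_t$ for their joint law, which is defined for every $t\in(0,1)$. Put
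$$n_j=256^j,\qquad\varepsilon_j=\frac b{19}\varphi_q(n_j),\qquad h_j=\frac{2\varepsilon_j}{b}.$$
Let $M_j=n_j$ if $q=2$, and $M_j=\lfloor n_j\varepsilon_j\rfloor$ if $q=3$. The sequence $M_j$ is nondecreasing, and
$$h_{j+1}\le h_j/4,\qquad M_jh_j^2\le\frac4{361}\log\log n_j.\tag{10}$$

*Estimators.* If at most $M_j$ coins are used in the first $n_j$ stages, let $T_j$ be the smallest minimizer of $\|\bar\pi^{n_j}-\pi^{t'}\|$ over $t'\in I$. Otherwise, let $T_j=\infty$. Then $T_j$ is a function of $\omega,\xi_1,\dots,\xi_{M_j}$. We claim that
$$\|\bar\pi^{n_j}-\pi^t\|\le\varepsilon_j\quad\Longrightarrow\quad|T_j-t|\le h_j.\tag{11}$$
Indeed, the premise implies that at most $M_j$ coins were used. This is trivial for $q=2$. For $q=3$, it holds because pairs in $H$ account for a fraction at most $\varepsilon_j$ of the visits to each state. The triangle inequality then gives $\|\pi^{T_j}-\pi^t\|\le2\varepsilon_j$, and (11) follows.

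*Change of measure.* Fix $j_0$ with $4h_{j_0}\le1/12$. For $j\ge j_0$, define the events
$$\mathcal G_j(t)=\{|T_i-t|\le h_i\text{ for }j_0\le i\le j\},$$
$$\mathcal F_j(t)=\{|T_i-t|\le2h_i\text{ for }j_0\le i<j,\ \text{ and }|T_j-t|>2h_j\}.$$
For fixed $t$, the events $\mathcal F_j(t)$ are disjoint. Put $g(t)=\mathbb P_t\big(\bigcap_j\mathcal G_j(t)\big)$.

For $t\in I$, let $t'=t+4h_j\in[1/3,3/4]$. The first inequality in (10) gives $\mathcal G_j(t)\subset\mathcal F_j(t')$. The event $\mathcal G_j(t)$ depends only on $\omega$ and the first $M_j$ coins. Applying the Cauchy–Schwarz inequality to their likelihood ratio gives
$$g(t)^2\le\mathbb P_t(\mathcal G_j(t))^2\le\mathbb P_{t'}(\mathcal F_j(t'))\left(1+\frac{16h_j^2}{t'(1-t')}\right)^{M_j}.$$
Since $t'(1-t')\ge3/16$, (10) bounds the last factor by
$$\exp\Big(\tfrac{256}3M_jh_j^2\Big)\le\log n_j=j\log256 .$$

*Summation.* Divide by $j\log256$, integrate over $t\in I$, and sum over $j$. Disjointness yields
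$$\sum_{j\ge j_0}\frac1{j\log256}\int_Ig(t)^2\,dt\le\int_{1/3}^{3/4}\sum_{j\ge j_0}\mathbb P_{t'}(\mathcal F_j(t'))\,dt'\le\frac5{12}.$$
The harmonic series diverges, so $g=0$ almost everywhere. This holds for each of the countably many admissible $j_0$. Thus, for almost every $t$, almost surely $|T_j-t|>h_j$ for infinitely many $j$. By (11), the lemma follows. ∎

**Lemma VIII.** *Example 2 has exactly one stationary CE. In it, agent $0$ plays action $1$ in state $0$ with probability $1/(4t)$, and all other choices are $0$.*

***Proof.*** The uniformly random transitions add a constant to all $Q$-values of an agent. Up to a positive factor, the regrets are therefore those of the game without these transitions and with discount factor $\beta$. We work in that game, with unnormalized discounted sums.

In a state other than $k$, action $1$ lowers agent $k$'s utility and has no other effect. It is never recommended in equilibrium. A candidate policy is thus described by $(x_0,x_1,x_2)$, where $x_k$ is the probability that agent $k$ plays $1$ in state $k$. It is an equilibrium exactly when each agent's choice is optimal from every state.

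For a given initial state, let $Z_k$ be the expected discounted number of probes in state $k$. From initial state $1$ or $2$, every visit to state $0$ follows a probe. The expected discounted number of such visits is therefore $\beta t(Z_1+Z_2)$. By (4), agent $1$ receives, from state $1$,
$$\beta\big(tx_0-\tfrac14\big)(Z_1+Z_2)-Z_2,\tag{12}$$
and agent $2$ receives, from state $2$,
$$\beta\big(\tfrac14-tx_0\big)(Z_1+Z_2)-Z_1.\tag{13}$$
Each can secure $0$ by never probing. In equilibrium, $x_1>0$ consequently implies $tx_0\ge1/4$, and $x_2>0$ implies $tx_0\le1/4$. We exclude three cases.

- If $x_1,x_2>0$, then $x_0=1/(4t)\in(0,1)$. From state $1$, we then have $Z_2>0$, so (12) is negative.
- If $x_1>0=x_2$, agent $0$ strictly prefers moving to state $2$. Then $x_0=0$, contradicting $tx_0\ge1/4$.
- If $x_2>0=x_1$, agent $0$ strictly prefers moving to state $1$. Then $x_0=1$, contradicting $tx_0\le1/4$.

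Hence $x_1=x_2=0$. A switch to probing by agent $1$ leaves $Z_2=0$, so by (12) it is unprofitable exactly when $tx_0\le1/4$. Likewise, (13) gives the condition $tx_0\ge1/4$ for agent $2$. Agent $0$ receives its largest possible payoff, zero, for every $x_0$. The unique equilibrium is therefore $(1/(4t),0,0)$. ∎

**Theorem II.** *In each case below, there is a constant $c>0$ such that, for every learning rule and almost every $t\in I$, the stated inequality holds almost surely.*

*(a) In Example 2, with $\pi^t$ the unique stationary CE,*
$$\limsup_n\|\bar\pi^n-\pi^t\|/\varphi_3(n)\ge c .$$

*(b) In Example 1, whose games are regular for $E^{\rm all}$, with $\pi^t$ the unique equilibrium policy,*
$$\limsup_n\|\bar\pi^n-\pi^t\|/\varphi_2(n)\ge c .$$

*(c) In Example 3 and each of its small perturbations, with $\pi^t$ the unique utilitarian CE,*
$$\limsup_n\|\bar\pi^n-\pi^t\|/\varphi_3(n)\ge c .$$

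***Proof.*** (a) Let $H$ be the set of pairs at which a probe occurs. By Lemma VIII, $\pi^t$ vanishes on $H$. Moreover,
$$\|\pi^t-\pi^{t'}\|=\frac{|t-t'|}{2tt'}\ge|t-t'|.$$
Apply Lemma VII with $q=3$.

(b) In this game and in all nearby games, the equilibrium has full support and a binding constraint. Its policy and multiplier are smooth rational functions of the parameters, so the game is regular. The function $1/(1+4t)$ has derivative bounded away from zero on $I$. Apply Lemma VII with $q=2$.

(c) Let $g_k>0$ be agent $k$'s gain from daring when the other agent yields. Let $l_k>0$ be its mean loss from daring when the other dares. Obedience to the recommendation $y$ requires
$$\pi(yd)\ge\frac{g_1}{l_1}\pi(yy),\qquad\pi(dy)\ge\frac{g_2}{l_2}\pi(yy).$$
These inequalities cut a tetrahedron out of $\Delta(\boldsymbol A)$. Three of its vertices are the point masses at $yd$, $dy$ and $dd$. The fourth is
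$$\pi^t\ \propto\ (1,\ g_1/l_1,\ g_2/l_2,\ 0).$$
This vertex is a CE, because an agent told to dare knows that the other yields. Its total utility strictly exceeds that of the other three vertices, and this remains true under small perturbations. So it is the unique utilitarian CE.

The policy $\pi^t$ vanishes on $H=\{dd\}$. The loss $l_1$ is affine in $t$ with slope $-1/7$, so $\pi^t(yy)$ has derivative bounded away from zero. Apply Lemma VII with $q=3$. ∎

## VI. CONCLUSIONS

Stationary CE of irreducible constrained stochastic games can be learned by uncoupled agents whenever they exist. The best almost-sure rate for the empirical frequency of play that is valid in all such games is $(\log\log n/n)^{1/3}$. The cube root arises when the equilibrium depends on actions that it does not play. Estimating their effects moves the empirical frequency away from equilibrium.

Outside a closed null set of games, some equilibrium is free of this dependence, and the optimal rate becomes $(\log\log n/n)^{1/2}$. For utilitarian selection, the dependence persists on an open set. Whether these rates can be reached while keeping the agents' payoffs private remains open.
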